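\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\Exp{\mathbb{E}}
\def\var{\operatorname{var}}
\def\gin{g_{\rm in}}
\def\gout{g_{\rm out}}
\def\Abf{\mathbf{A}}
\def\Bbf{\mathbf{B}}
\def\Ubf{\mathbf{U}}
\def\bbf{\mathbf{b}}
\def\ubf{\mathbf{u}}
\def\vbf{\mathbf{v}}
\def\xbf{\mathbf{x}}
\def\btil{\widetilde{\mathbf{b}}}
\def\Xhat{\widehat{X}}
\def\Phat{\widehat{P}}
\def\Rhat{\widehat{R}}
\def\Shat{\widehat{S}}
\def\Dtil{\widetilde{\Delta}}
\def\Tc{\mathcal{T}}
\def\Pc{\mathcal{P}}
\def\Ec{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Second-Order State Evolution for Generalized Approximate Message
Passing with Non-Gaussian Linear Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

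\begin{abstract}
We study the finite-size behavior of generalized approximate message passing
(GAMP), which estimates an i.i.d.\ vector from a random linear transform and a
componentwise channel. State evolution (SE) is a law of large numbers for this
algorithm. We prove the corresponding central limit theorem, for i.i.d.\
matrices that need not be Gaussian. After any fixed number of iterations, the
deviation of a performance metric from its SE value, multiplied by the square
root of the dimension, is asymptotically normal. Its mean and variance are
given by an explicit finite recursion. The variance is universal. The mean is
not: it is proportional to the third moment of the matrix entries.

If the entries have a bounded density and nine moments, the estimation
functions, the channel and the metric need only be measurable, subject to
moment conditions. This covers matched sum-product GAMP for every channel and
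every prior with a finite fourth moment. For smooth functions the theorem also
holds for discrete entries. The proof rests on a local limit theorem in growing
dimension, which gives the exact asymptotic likelihood ratio between runs of
the algorithm on non-Gaussian and Gaussian matrices.
\end{abstract}

\section{Introduction}

In a linear mixing problem, a vector $\xbf\in\R^n$ is multiplied by a known
matrix $\Abf\in\R^{m\times n}$, and each component of $\mathbf z=\Abf\xbf$ is
observed through a scalar channel. Rangan \cite{Rangan} introduced generalized
approximate message passing (GAMP) to estimate $\xbf$ in this model. His main
result, Claim~1 of \cite{Rangan}, concerns Gaussian $\Abf$. It states that
averages over the components of the iterates converge to expectations in a
scalar model, whose parameters obey the state evolution (SE) equations.

At finite size, a metric such as the mean-squared error is random, and it
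misses its SE value by an amount of order $m^{-1/2}$. To compute the
probability that the algorithm meets a target, or to compare two matrix
ensembles with the same SE, one needs the law of this deviation. Our main
result, Theorem~\ref{thm:main}, determines it. It has three features.
\begin{itemize}
\item \emph{An exact limit law:} The rescaled deviation is asymptotically
Gaussian. Its mean and variance are computed from the scalar model by a
backward recursion, which we call \emph{second-order state evolution}.

\item \emph{The extent of universality:} The law of the matrix entries affects
the limit only through its third moment, which shifts the mean. The shift has
the same order as the standard deviation. It vanishes for input metrics under
symmetric channels, but not in general.

\item \emph{No regularity:} When the entries have a bounded density, no
continuity is required of the estimation functions, the channel or the metric.
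Quantizers, hard decisions and symbol error rates are all included.
\end{itemize}

\subsection{Prior Work}

The proof in \cite{Rangan} is a sketch based on the work of Bayati and
Montanari \cite{BM}, who used the conditioning method of Bolthausen
\cite{Bolt}. A complete proof was given by Javanmard and Montanari \cite{JM}.
Three later lines of work are relevant here.

The first weakens the regularity of the functions. For Gaussian matrices, Yang
\cite{Yang} allows polynomially bounded measurable functions, and Ranasinghe,
Takahashi and de Abreu \cite{RTA} treat denoisers with jumps under a second
moment condition on the prior. The second proves that SE is universal over the
law of the entries, for polynomial, smooth or Lipschitz functions
\cite{BLM,CL,WZF,GY,Han}. Dwivedi and Kim \cite{DK} recently did so with only
four moments. The third bounds the finite-size error \cite{RV,CR,LW,BHX,Reeves}.
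The closest of these to our work is that of Reeves \cite{Reeves}. For Gaussian
matrices and Lipschitz functions, he couples the iterates to the scalar model
with Euclidean error $O(1)$, which gives the order $m^{-1/2}$ for metrics.

These results are laws of large numbers or bounds on the error. To our
knowledge, none identifies the limit law of the error or its dependence on the
matrix ensemble. For LDPC codes on the erasure channel, the analogous
refinement of density evolution is the covariance evolution of Amraoui,
Montanari, Richardson and Urbanke \cite{AMRU}.

Our proof borrows several ideas. Independent Gaussian vectors are extracted
from the matrix as in \cite{Lu,LW,Reeves}, and linearly dependent iterates are
handled in the spirit of \cite{Yang}. Comparing a fraction of the coordinates
of a constrained Gaussian vector with an i.i.d.\ sample goes back to Diaconis
and Freedman \cite{DF}. Local limit theorems for row and column sums, with
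corrections of constant order, are known in asymptotic enumeration
\cite{BH,IM}. Fourier inversion was combined with the Brascamp--Lieb inequality
to bound marginal densities in \cite{Ball,RuV}. Approximate matching of fourth
moments, which we use for discrete entries, comes from random matrix theory
\cite{EYY}.

\subsection{Outline}

Section~\ref{sec:gamp} recalls the algorithm. Section~\ref{sec:asym} gives the
second-order SE equations and the main result. Section~\ref{sec:special} treats
special cases, and Section~\ref{sec:ex} works out an example with a nonzero
shift. The theorem is proved in the appendices.

\section{Generalized Approximate Message Passing} \label{sec:gamp}

The estimator knows $\Abf$, side information $q_j$ on each $x_j$, and the
outputs $y_i=h(z_i,w_i)$, where $\mathbf z=\Abf\xbf$ and $w_i$ is noise.
Algorithm~\ref{alg:gamp} is the version of GAMP to which Claim~1 of
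\cite{Rangan} applies. Its variance parameters are deterministic, so we absorb
their effect on $\gin$ and $\gout$ into the argument $t$.

\begin{algorithm}[h]
\caption{GAMP with deterministic variances \cite{Rangan}} \label{alg:gamp}
Start from $\widehat{\xbf}(0)$ and $\widehat{\mathbf s}(-1)=0$. For
$t=0,\ldots,T$, compute
\begin{align*}
\widehat{\mathbf p}(t)&=\Abf\widehat{\xbf}(t)-\tau^p(t)\widehat{\mathbf s}(t-1),
&\widehat s_i(t)&=\gout(t,\widehat p_i(t),y_i),\\
\widehat{\mathbf r}(t)&=\widehat{\xbf}(t)+\tau^r(t)\Abf^T\widehat{\mathbf s}(t),
&\widehat x_j(t+1)&=\gin(t,\widehat r_j(t),q_j).
\end{align*}
\end{algorithm}

We call the $n$ input indices and the $m$ output indices the \emph{nodes}. They
form two \emph{sides}. The \emph{data} of a node are
$\theta_j=(x_j,q_j,\widehat x_j(0))$ on the input side and $\theta_i=w_i$ on the
output side. Its \emph{trajectory} is
\[
\omega_j=(\theta_j,\widehat r_j(0),\ldots,\widehat r_j(T))
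\qquad\mbox{or}\qquad
\omega_i=(\theta_i,z_i,\widehat p_i(0),\ldots,\widehat p_i(T)).
\]

\section{Asymptotic Analysis} \label{sec:asym}

\subsection{Scalar Equivalent Model}

Let $(X,Q,\Xhat(0))$ and $W$ be generic input and output data, and let
$\beta>0$ be the limit of $n/m$. The scalar model is
\[
\Shat(t)=\gout(t,\Phat(t),h(Z,W)),\qquad
\Rhat(t)=\alpha^r(t)X+\tau^r(t)D(t),\qquad
\Xhat(t+1)=\gin(t,\Rhat(t),Q).
\]
Here $(Z,\Phat(0),\ldots,\Phat(T))$ and $(D(0),\ldots,D(T))$ are centered
Gaussian vectors, independent of the data, with recursively defined
covariances. The first covariance is $\beta$ times the matrix of second moments
of $(X,\Xhat(0),\ldots,\Xhat(T))$. The second is the matrix of second moments
of $(\Shat(0),\ldots,\Shat(T))$. The constants $\tau^r(t)\ne0$, $\alpha^r(t)$
and $\tau^p(t+1)$ are required to satisfy
\begin{equation} \label{eq:ons}
\begin{gathered}
\Exp\big[\big(\tau^r(t)\Shat(t)-\alpha^r(t)Z+\Phat(t)\big)V\big]=0
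\quad\mbox{for }V=Z\mbox{ and }V=\Phat(t),\\
\beta\,\Exp[\Xhat(t+1)D(t)]=\tau^p(t+1)\,\Exp[D(t)^2].
\end{gathered}
\end{equation}
For continuously differentiable functions with polynomially bounded
derivatives, Gaussian integration by parts shows that the SE parameters of
\cite{Rangan} satisfy \eqref{eq:ons}. In the form \eqref{eq:ons}, no
derivatives are needed.

A \emph{metric} is a pair $\psi=(\psi_{\rm in},\psi_{\rm out})$ of measurable
functions of the input and output trajectories. We regard it as one function on
the disjoint union of the two trajectory spaces. A variable of one side is
extended by zero to the other. The scalar model defines a finite measure $\mu$
on this union, and our object of study is the rescaled error $\Delta_n$:
\begin{equation} \label{eq:Delta}
\mu(\psi)=\beta\,\Exp\psi_{\rm in}+\Exp\psi_{\rm out},\qquad
\Delta_n(\psi)=\sqrt m\,\bigg[\frac1m\sum_{j=1}^n\psi_{\rm in}(\omega_j)
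+\frac1m\sum_{i=1}^m\psi_{\rm out}(\omega_i)-\mu(\psi)\bigg].
\end{equation}
We write $L^p$ for $L^p(\mu)$. State evolution is the statement that
$\Delta_n(\psi)=o(\sqrt m)$.

\subsection{Assumptions}

The number of iterations $T$ is fixed, and all functions are measurable.
\begin{itemize}
\item[(A1)] $n/m=\beta+o(m^{-1/2})$. The input data are i.i.d., the output data
are i.i.d., and these two families and $\Abf$ are independent.
\item[(A2)] $a_{ij}=\zeta_{ij}/\sqrt m$, where the $\zeta_{ij}$ are independent
copies of a variable $\zeta$ with $\Exp\zeta=0$, $\Exp\zeta^2=1$ and
$\Exp\zeta^3=\kappa$.
\item[(A3)] Equations \eqref{eq:ons} hold, and $X$, $\Xhat(t)$ and $\Shat(t)$
have finite fourth moments for $t\le T$.
\end{itemize}
We also need \emph{one} of the following two conditions.
\begin{itemize}
\item[(D)] \emph{Density.} $\zeta$ has a bounded density and
$\Exp|\zeta|^9<\infty$.
\item[(S)] \emph{Smoothness.} The variables $\zeta$, $X$, $\Xhat(0)$,
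$\gin(t,0,Q)$ and $\gout(t,0,h(0,W))$ have moments of all orders. The maps
$r\mapsto\gin(t,r,q)$ and $(p,z)\mapsto\gout(t,p,h(z,w))$ are $C^5$, with
derivatives of orders one to five bounded uniformly in all arguments. Writing
$\omega=(\theta,v)$, the metric $\psi$ is $C^5$ in $v$. Its derivatives of
orders zero to five are bounded by $\Lambda(\theta)(1+\|v\|)^C$, where
$\Lambda(\theta)$ has moments of all orders.
\end{itemize}

\subsection{Second-Order State Evolution Equations}

Algorithm~\ref{alg:se} computes the mean and the variance of the limit. It uses
only expectations in the scalar model.

\begin{algorithm}[h]
\caption{Second-order state evolution} \label{alg:se}
\begin{enumerate}
\item \emph{Orthonormalization:} Form the two lists
\begin{align*}
(F_s)&=(X,\Xhat(0),\Shat(0),\Xhat(1),\Shat(1),\ldots,\Xhat(T),\Shat(T)),\\
(G_s)&=(Z,\Phat(0),D(0),\Phat(1),D(1),\ldots,\Phat(T),D(T)).
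\end{align*}
Apply Gram--Schmidt in $L^2$ to $(F_s)$, skipping dependent terms, to obtain
$U_1,\ldots,U_K$. Let $B_1,\ldots,B_K$ be the same linear combinations of
$(G_s)$. Let $1_k$ be the indicator of the side of $B_k$, and put
\[
O_k=\sum_{l<k}\mu(U_kB_l)U_l,\qquad H_{kl}=B_kB_l-\delta_{kl}1_k,\qquad
H_{klr}=H_{kl}B_r-\delta_{kr}1_kB_l-\delta_{lr}1_lB_k .
\]
\item \emph{Backward recursion:} Define linear operators on $L^2$ by
\begin{align}
\Pc\psi&=\sum_{l<k}\mu(\psi B_kU_l)\,B_kU_l, \label{eq:P}\\
\Tc\psi&=\frac12\sum_{k,l}\mu(\psi H_{kl})\,U_kU_l
+\sum_{l<k}\mu(\psi B_kU_l)\,(U_kB_l-U_lO_k), \label{eq:T}
\end{align}
and set $\psi^\sharp=(I-\Pc)(\psi+\Tc\psi+\cdots+\Tc^K\psi)$.
\item \emph{Skewness function:} Set
\begin{equation} \label{eq:chi}
\chi=\sum_{k,l,r}\Big[\mu(U_kU_lU_r)H_{klr}+3\mu(U_kU_lB_r)H_{kl}U_r
+3\mu(H_{kl}U_r)U_kU_lB_r\Big].
\end{equation}
\item \emph{Output:}
$\quad\mathsf b(\psi)=\frac16\mu(\chi\psi^\sharp),\qquad
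\mathsf v(\psi)=\beta\var(\psi^\sharp_{\rm in})+\var(\psi^\sharp_{\rm out})$.
\end{enumerate}
\end{algorithm}

The variables $U_k$ and $B_k$ live on opposite sides. By the definition of the
covariances, the $B_k$ of each side are independent standard Gaussians,
independent of the data. Say that a function has \emph{level $k$} if it depends
only on the data and on $B_1,\ldots,B_k$. Then $U_k$ has level $k-1$. It follows
that the nonzero functions $B_kU_l$, $l<k$, are orthonormal, so $\Pc$ is an
orthogonal projection. It also follows that $\Tc$ maps level $k$ to level $k-1$
and vanishes on level $0$, so $\Tc^{K+1}=0$. Each application of $\Tc$ traces
the fluctuation of a metric back through one matrix multiplication.

\subsection{Main Result}

\begin{theorem} \label{thm:main}
Consider Algorithm~\ref{alg:gamp} under (A1)--(A3), and let $\psi\in L^2$.
\begin{itemize}
\item[(a)] If (D) or (S) holds, then
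\begin{equation} \label{eq:clt}
\Delta_n(\psi)\ \stackrel{d}{\longrightarrow}\
{\cal N}\big(\kappa\,\mathsf b(\psi),\,\mathsf v(\psi)\big).
\end{equation}
\item[(b)] If (D) holds, the total variation distance between the joint law of
all $n+m$ trajectories and their joint law for Gaussian $\zeta$ converges to
\begin{equation} \label{eq:tv}
2\Phi\big(|\kappa|\,\|(I-\Pc)\chi\|_{L^2}/12\big)-1,
\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{theorem}

The proof under (D) occupies Appendices~\ref{app:amp}--\ref{app:lr}. The proof
under (S) is in Appendix~\ref{app:smooth}.

Since $\psi\mapsto\psi^\sharp$ is linear, \eqref{eq:clt} holds jointly for
finitely many metrics, which may involve different iterations and sides. When
$\mathsf v(\psi)>0$, the probability that the empirical metric is at most
$\mu(\psi)+u/\sqrt m$ tends to
$\Phi\big((u-\kappa\mathsf b(\psi))/\sqrt{\mathsf v(\psi)}\big)$. For i.i.d.\
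data, this refines the empirical limits in Claim~1 of \cite{Rangan} to a limit
law, and it does so without the Gaussian assumption on $\Abf$.

\section{Special Cases} \label{sec:special}

\subsection{Sum-Product GAMP with Matched Distributions}

Take any channel $h$ and any prior with $\Exp X^4<\infty$. Matched sum-product
GAMP has $\Xhat(0)=\Exp[X|Q]$, $\alpha^r(t)=1$, and
\begin{align*}
\tau^p(t)&=\beta\,\Exp(X-\Xhat(t))^2,
&\Shat(t)&=\Exp[Z-\Phat(t)\,|\,\Phat(t),h(Z,W)]/\tau^p(t),\\
\tau^r(t)&=1/\Exp\Shat(t)^2,
&\Xhat(t+1)&=\Exp[X\,|\,\Rhat(t),Q].
\end{align*}
We show that (A3) holds whenever this algorithm is defined, that is, whenever
no division by zero occurs. The fourth moments are finite by Jensen's
inequality. Since $\Xhat(t)$ is a conditional expectation of $X$, the variable
$Z-\Phat(t)$ is independent of $\Phat(t)$ and has variance $\tau^p(t)$. Hence
$\Exp[\Shat(t)\Phat(t)]=0$ and
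$\Exp[\Shat(t)(Z-\Phat(t))]=\tau^p(t)/\tau^r(t)$, which is the first line of
\eqref{eq:ons}. The second line follows from $\Exp D(t)^2=1/\tau^r(t)$ and
\[
\tau^r(t)\,\Exp[\Xhat(t+1)D(t)]=\Exp[\Xhat(t+1)(\Rhat(t)-X)]
=\Exp X^2-\Exp\Xhat(t+1)^2=\tau^p(t+1)/\beta .
\]
Under (D), Theorem~\ref{thm:main} therefore needs no further condition on the
prior or the channel.

\subsection{Symmetric Output Channels}

Suppose that some map $w\mapsto w^*$ preserves the law of $W$ and satisfies
\[
\gout(t,-p,h(-z,w^*))=-\gout(t,p,h(z,w))\quad\mbox{for all }t,p,z,w.
\]
An example is additive symmetric noise with $\gout$ proportional to $y-p$. Then
$\mathsf b(\psi)=0$ for every metric with $\psi_{\rm out}=0$. Indeed, replacing
$(\Abf,\mathbf w)$ by $(-\Abf,\mathbf w^*)$ changes the signs of $\mathbf z$,
$\widehat{\mathbf p}(t)$ and $\widehat{\mathbf s}(t)$, and leaves the input
trajectories unchanged. It also changes $\kappa$ to $-\kappa$. Applying
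\eqref{eq:clt} to any $\zeta$ that satisfies (D) and has $\kappa\ne0$ gives
$\mathsf b(\psi)=-\mathsf b(\psi)$. For these channels, the whole limit law of
an input metric is universal.

\subsection{Discrete Matrices}

Condition (S) covers $\pm1$ matrices and centered Bernoulli matrices. Conditions
(D) and (S) cannot both be dropped. To see this, let $\zeta=\pm1$, $m=n$,
$x_j=1$ and $\psi=1\{z\le0\}$. The $z_i$ are i.i.d.\ and symmetric. We have
$\Pr(z_i=0)=0$ for odd $n$, and $\Pr(z_i=0)\sim\sqrt{2/(\pi n)}$ for even $n$.
So $\Delta_n(\psi)$ tends to ${\cal N}(0,1/4)$ along odd $n$ and to
${\cal N}(1/\sqrt{2\pi},1/4)$ along even $n$.

\section{Rectified Measurement Example} \label{sec:ex}

The following example can be solved by hand. Let $m=n$, $x_j=1$ and
$y_i=\max(z_i,0)$. Take $T=0$, $\widehat{\xbf}(0)=0$, $\gout=\sqrt2\,y$,
$\tau^r(0)=1$ and $\gin=\sqrt2\,\widehat r$. Then $\alpha^r(0)=1/\sqrt2$ and,
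dropping the time index, the squared error is $\psi=2D^2$.

Step 1 of Algorithm~\ref{alg:se} gives $(U_1,B_1)=(X,Z)$ and
$(U_2,B_2)=(\Shat,D)$. Step 2 gives
$\psi^\sharp_{\rm in}=2D^2+\mbox{const}$ and $\psi^\sharp_{\rm out}=2\Shat^2$.
Step 3 gives $\chi_{\rm out}=Z^3-3Z$ and
\[
\chi_{\rm in}=\Exp[\Shat^3](D^3-3D)+3\Exp[\Shat^2Z](D^2-1)+3\Exp[(Z^2-1)\Shat]D .
\]
We have $\Exp[\Shat^2Z]=\Exp[\Shat^2(Z^3-3Z)]=4/\sqrt{2\pi}$ and
$\var(\Shat^2)=5$. Hence, under (D),
\[
\sqrt n\,\Big(\frac1n\|\widehat{\xbf}(1)-\xbf\|^2-2\Big)
\ \stackrel{d}{\longrightarrow}\
{\cal N}\Big(\frac{28\,\kappa}{3\sqrt{2\pi}},\,28\Big).
\]
Centered exponential entries have $\kappa=2$. For them, the limit law lies
about $1.4$ standard deviations above the one for a Gaussian matrix.

\section*{Conclusions and Future Work}

We have found the limit law of the error in state evolution for GAMP. The
variance is the same for all matrix ensembles considered, and the third moment
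of the entries produces a computable shift.

\paragraph*{Scope} The theorem concerns a fixed number of iterations, i.i.d.\
data and deterministic variance parameters. Claim~1 of \cite{Rangan} allows data
that merely converge empirically, but such data can converge too slowly for
\eqref{eq:clt} to hold. Variance parameters estimated during the run would have
fluctuations of their own, which we have not analyzed.

\paragraph*{Weaker conditions} Four moments of the entries suffice for the law
of large numbers \cite{DK}. We do not know how many are needed for
\eqref{eq:clt}, or whether Lipschitz functions suffice for discrete entries.

\appendices

\section{Orthonormal AMP} \label{app:amp}

\subsection{A General Recursion}

From now on, vectors are indexed by all $n+m$ nodes $\nu$, and a vector of one
side is extended by zero. Products of vectors are componentwise, and
$\av{\vbf}=m^{-1}\sum_\nu v_\nu$. Let $\overline\Abf$ be the symmetric matrix
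that acts as $\Abf$ on input vectors and as $\Abf^T$ on output vectors.

We use the data and the $B_k$ as coordinates on the space that carries $\mu$.
Let $U_1,\ldots,U_K\in L^4$ be orthonormal in $L^2$, with $U_k$ of level $k-1$
and on the side opposite to $B_k$. Consider the recursion
\begin{equation} \label{eq:amp}
\ubf^k=U_k(\omega),\qquad \bbf^k=\overline\Abf\ubf^k-O_k(\omega),\qquad
\omega_\nu=(\theta_\nu,b^1_\nu,\ldots,b^K_\nu),
\end{equation}
where $\psi(\omega)$ denotes the vector $(\psi(\omega_\nu))_\nu$. Put
$\Delta_n(\psi)=\sqrt m(\av{\psi(\omega)}-\mu(\psi))$.

\begin{theorem} \label{thm:amp}
Under (A1), (A2) and (D), both parts of Theorem~\ref{thm:main} hold for
\eqref{eq:amp}. Moreover, the probability that some $\omega_\nu$ lies in a given
$\mu$-null set tends to zero.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main} under (D)}

Put $\lambda_{sk}=\mu(F_sU_k)$. Then $F_s=\sum_k\lambda_{sk}U_k$ and
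$G_s=\sum_k\lambda_{sk}B_k$ almost everywhere. Use the second formula to define
$G_s$ everywhere. The equations of the scalar model and the Gram--Schmidt
formulas then define $F_s$ and $U_k$ everywhere, with $U_k$ of level $k-1$.

Associate with each $F_s$ a memory term $C_s$. It is $0$ for $X$ and
$\Xhat(0)$, it is $(\alpha^r(t)X-\Xhat(t))/\tau^r(t)$ for $\Shat(t)$, and it is
$\tau^p(t+1)\Shat(t)$ for $\Xhat(t+1)$. We claim that
\begin{equation} \label{eq:stein}
\mu(F_sG_{s'})=\mu(C_sF_{s'})\qquad\mbox{for all }s,s'.
\end{equation}
Both sides vanish if $F_s$ is $X$ or $\Xhat(0)$, or if $F_s$ and $G_{s'}$ are on
different sides. For $F_s=\Shat(t)$, write $G_{s'}$ as a linear combination of
$Z$ and $\Phat(t)$ plus a centered variable independent of $(Z,\Phat(t),W)$.
Then \eqref{eq:ons} gives
$\Exp[\Shat(t)G_{s'}]=\Exp[(\alpha^r(t)Z-\Phat(t))G_{s'}]/\tau^r(t)$. This
equals $\mu(C_sF_{s'})$ by the definition of the covariances. For
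$F_s=\Xhat(t+1)$, decompose $G_{s'}$ along $D(t)$ in the same way.

Since $\mu(U_kB_l)=0$ for $l\ge k$, it follows from \eqref{eq:stein} that,
almost everywhere,
\[
\sum_k\lambda_{sk}O_k=\sum_l\mu(F_sB_l)U_l=\sum_l\mu(C_sU_l)U_l=C_s .
\]
Run \eqref{eq:amp}. By Theorem~\ref{thm:amp}, with probability tending to one,
this identity and $F_s=\sum_k\lambda_{sk}U_k$ hold at every node. On that event,
\[
\overline\Abf F_s(\omega)=G_s(\omega)+C_s(\omega)\qquad\mbox{for all }s.
\]
These are the equations of Algorithm~\ref{alg:gamp}. Thus the GAMP trajectories
are the images of the $\omega_\nu$ under a fixed map. This map is injective,
because $(\lambda_{sk})$ has full column rank and $\tau^r(t)\neq0$. Both parts of
Theorem~\ref{thm:main} now follow from Theorem~\ref{thm:amp}.

\section{Linearization for Gaussian Matrices} \label{app:gauss}

\subsection{Conditioning}

Apply Gram--Schmidt to $\ubf^1,\ldots,\ubf^K$ to obtain vectors $\phi^k$ with
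$\av{\phi^k\phi^l}=\delta_{kl}$. If $\ubf^k$ lies in the span of
$\phi^1,\ldots,\phi^{k-1}$, choose $\phi^k$ on the side of $U_k$ by any fixed
measurable rule. Let $\gamma^k$ be the component of $\overline\Abf\phi^k$
orthogonal to $\phi^1,\ldots,\phi^{k-1}$. By symmetry of $\overline\Abf$,
\[
\overline\Abf\phi^k=\gamma^k+\sum_{l<k}\av{\gamma^l\phi^k}\phi^l .
\]
Hence $\bbf^k$, $\ubf^{k+1}$ and $\phi^{k+1}$ are measurable with respect to
${\cal F}_k=\sigma(\theta,\gamma^1,\ldots,\gamma^k)$.

In the rest of this appendix, $\zeta$ is Gaussian. Let
$\Ec_k\subset\R^{m\times n}$ be the span of the rank-one matrices having one of
$\phi^1,\ldots,\phi^k$ as a factor. The conditioning principle of
\cite{Bolt,BM} says the following. The projection of $(\zeta_{ij})$ on $\Ec_k$
is ${\cal F}_k$-measurable, and, given ${\cal F}_k$, its projection on
$\Ec_k^\perp$ is standard Gaussian in that space. This follows by induction on
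$k$ from the independence of orthogonal projections of a standard Gaussian
vector.

In particular, given ${\cal F}_{k-1}$, the vector $\gamma^k$ is standard
Gaussian in the orthogonal complement of $\phi^1,\ldots,\phi^{k-1}$ within the
side of $B_k$. Fill in the missing directions with auxiliary independent
Gaussians. This produces independent standard Gaussian vectors
$\btil^1,\ldots,\btil^K$ on their respective sides, independent of the data,
such that
\begin{equation} \label{eq:gamma}
\gamma^k=\btil^k-\sum_{l<k}\av{\btil^k\phi^l}\phi^l .
\end{equation}
The points
$\widetilde\omega_\nu=(\theta_\nu,\widetilde b^1_\nu,\ldots,\widetilde b^K_\nu)$
are independent samples of the scalar model. Put
$\Dtil_n(\psi)=\sqrt m(\av{\psi(\widetilde\omega)}-\mu(\psi))$. By (A1), the
classical central limit theorem applies to $\Dtil_n$. Limits below are in
probability.

\begin{lemma} \label{lem:gauss}
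For Gaussian $\zeta$, the following hold.
\begin{itemize}
\item[(a)] If $\psi\in L^1$, then $\av{\psi(\omega)}\to\mu(\psi)$. A given null
set contains no $\omega_\nu$, with probability tending to one.
\item[(b)] If $\psi_n\to0$ in $L^2$, then $\Delta_n(\psi_n)\to0$. In particular,
$\Delta_n(\psi)=O_P(1)$ for $\psi\in L^2$.
\item[(c)] With probability tending to one,
\begin{equation} \label{eq:step}
\phi^k=\ubf^k+\sum_{l\le k}O_P(m^{-1/2})\ubf^l,\qquad
\bbf^k=\sigma\gamma^k+\sum_{l<k}(\epsilon_l\bbf^l+\epsilon'_l\ubf^l).
\end{equation}
The coefficients are ${\cal F}_{k-1}$-measurable and satisfy, up to $o_P(1)$,
\begin{equation} \label{eq:coef}
\sqrt m(\sigma-1)=\tfrac12\Delta_n(U_k^2),\qquad
\sqrt m\,\epsilon_l=\Delta_n(U_kU_l),\qquad
\sqrt m\,\epsilon'_l=\Delta_n(U_kB_l-U_lO_k).
\end{equation}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Split each side into two halves whose sizes differ by at most one. We prove by
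induction on $k$ that, for each half $J$, the law of
$(\theta_\nu,b^1_\nu,\ldots,b^k_\nu)_{\nu\in J}$ is contiguous to the law of
$(\theta_\nu,\widetilde b^1_\nu,\ldots,\widetilde b^k_\nu)_{\nu\in J}$. That is,
events whose probability tends to zero under the second law have the same
property under the first. This is trivial for $k=0$. It implies (a) and (b) for
functions of level $k$, by the law of large numbers and Chebyshev's inequality
on each half.

Assume the statement for $k-1$. Let $\Ubf$ and $\Bbf$ have columns $\ubf^l$ and
$\bbf^l$, $l<k$. Put $\Gamma=\Ubf^T\Ubf/m$, $\Omega=(\mu(U_lB_r))_{l,r<k}$ and
$\mathbf o=(\mu(U_kB_l))_{l<k}$, so that
$\overline\Abf\Ubf=\Bbf+\Ubf\Omega^T$. By (a) at level $k-1$, the vectors
$\ubf^1,\ldots,\ubf^k$ are linearly independent with probability tending to
one. On this event $\ubf^k=\Ubf\epsilon+\sigma\phi^k$, where
$\epsilon=\Gamma^{-1}\Ubf^T\ubf^k/m$ and
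$\sigma^2=\av{(\ubf^k)^2}-\epsilon^T\Gamma\epsilon$. Also
$\overline\Abf\phi^k=\gamma^k+\Ubf\Gamma^{-1}\Bbf^T\phi^k/m$. Substitution in
\eqref{eq:amp} gives the formula for $\bbf^k$ in \eqref{eq:step}, with
\[
\epsilon'=\Omega^T\epsilon+\Gamma^{-1}\Bbf^T(\ubf^k-\Ubf\epsilon)/m-\mathbf o .
\]
Every inner product here is the average of an $L^2$ function of level $k-1$, so
(b) applies to it. Thus $\Bbf^T\Ubf/m=\Omega^T+o_P(1)$, and the two terms
containing $\epsilon$ cancel to first order. Moreover,
\[
\Gamma^{-1}=I-m^{-1/2}\big(\Delta_n(U_lU_r)\big)_{l,r}+O_P(m^{-1}),\qquad
\Bbf^T\ubf^k/m=\mathbf o+m^{-1/2}\big(\Delta_n(U_kB_l)\big)_l .
\]
This proves (c) at step $k$.

Now let $J$ be a half of the side of $B_k$; on the other side there is nothing
to prove. Given ${\cal F}_{k-1}$, the vector $\bbf^k_J$ is Gaussian. By (c), its
mean $\mathbf e$ has Euclidean norm $O_P(1)$. Its covariance is
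$\sigma^2(I-\Ubf_J\Gamma^{-1}\Ubf_J^T/m)$. By the law of large numbers on $J$,
the matrix $\Gamma^{-1}\Ubf_J^T\Ubf_J/m$ tends to a diagonal matrix with entries
$0$ and $1/2$. So, with probability tending to one, all eigenvalues $\lambda_d$
of the covariance lie in $[1/3,2]$, and all but at most $K$ of them equal
$\sigma^2=1+O_P(m^{-1/2})$. The relative entropy of this law with respect to
${\cal N}(0,I)$ is therefore
\[
{\cal D}=\tfrac12\|\mathbf e\|^2
+\tfrac12\sum_d(\lambda_d-1-\log\lambda_d)=O_P(1).
\]
Consider events whose probability under the independent model tends to zero.
Let $\eta$ be the ${\cal N}(0,I)$ measure of the section of such an event at the
data and the first $k-1$ coordinates on $J$. Then $\eta\to0$ under the
independent model, and hence also for the recursion, by the induction
hypothesis. By data processing, the conditional probability of the event given
${\cal F}_{k-1}$ is at most $({\cal D}+\log2)/\log(1/\eta)$. This tends to zero,
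which completes the induction.
\end{IEEEproof}

\subsection{Linear Expansion of a Metric}

Let $H_{k_1\ldots k_p}=\prod_k\mathrm{He}_{d_k}(B_k)$, where $\mathrm{He}_d$ is
the monic Hermite polynomial for ${\cal N}(0,1)$ and $d_k$ is the multiplicity
of $k$ among $k_1,\ldots,k_p$. Consider a formal expression
\[
\pi=H_{k_1\ldots k_p}U_{l_1}\cdots U_{l_q}
\]
in the variables of one side. Call it a \emph{causal monomial}, of degree $p+q$,
if $p\ge1$ and $k=\max_d k_d$ is at least as large as every $l_d$. Such a
monomial is a nonconstant Hermite polynomial in $B_k$ times a function of level
$k-1$. So it has mean zero whenever it is integrable, and it belongs to $L^2$
if its degree is at most three. We write $\pi(\btil,\ubf)$ for the vector
obtained by substituting $\btil^k$ for $B_k$ and $\ubf^l$ for $U_l$.

\begin{lemma} \label{lem:lin}
For Gaussian $\zeta$, the following hold.
\begin{itemize}
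\item[(a)] $\av{|\psi(\omega)-\psi(\widetilde\omega)|^4}\to0$ for $\psi\in L^4$.
\item[(b)] $\sqrt m\av{\pi(\btil,\ubf)}=\Dtil_n(\pi)+o_P(1)$ for every causal
monomial $\pi$ of degree at most three.
\item[(c)] $\Delta_n(\psi)=\Dtil_n(\psi^\sharp)+o_P(1)$ for $\psi\in L^2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Call $\psi$ \emph{regular} if it is bounded and has bounded continuous first and
second derivatives in the $B_k$. Regular functions are dense in $L^2$ and
$L^4$. By \eqref{eq:gamma}--\eqref{eq:coef}, $\|\bbf^k-\btil^k\|=O_P(1)$. This
gives (a) for regular $\psi$. The general case follows by approximation, using
the laws of large numbers for $\omega$ and $\widetilde\omega$.

In (b), the difference between $\sqrt m\av{\pi(\btil,\ubf)}$ and $\Dtil_n(\pi)$
has the form $m^{-1/2}\sum_\nu\mathrm{He}_d(\widetilde b^k_\nu)v_\nu$ with
$d\ge1$. The vector $\vbf$ is independent of $\btil^k$, and $\av{\vbf^2}\to0$ by
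(a) and H\"older's inequality. Chebyshev's inequality, conditional on $\vbf$,
proves (b). Together with \eqref{eq:step}, it gives
\begin{equation} \label{eq:proj}
\sqrt m\av{\btil^k\phi^l}=\Dtil_n(B_kU_l)+o_P(1),\qquad l<k .
\end{equation}

For (c), combine \eqref{eq:gamma}--\eqref{eq:proj}. Up to a vector $\vbf$ with
$\av{\vbf^2}\to0$,
\[
\sqrt m(\bbf^k-\btil^k)=\tfrac12\Delta_n(U_k^2)\bbf^k
+\sum_{l<k}\Delta_n(U_kU_l)\bbf^l
+\sum_{l<k}\big[\Delta_n(U_kB_l-U_lO_k)-\Dtil_n(B_kU_l)\big]\ubf^l .
\]
Let $\psi$ be regular, and write $\psi_k=\partial\psi/\partial B_k$. Taylor's
formula gives
\[
\Delta_n(\psi)-\Dtil_n(\psi)
=\sum_k\sqrt m\av{\psi_k(\omega)(\bbf^k-\btil^k)}+O_P(m^{-1/2}).
\]
Gaussian integration by parts gives $\mu(\psi_kB_l)=\mu(\psi H_{kl})$ for
$l\le k$, and $\mu(\psi_kU_l)=\mu(\psi B_kU_l)$ for $l<k$. With
Lemma~\ref{lem:gauss}(a) and the definitions \eqref{eq:P} and \eqref{eq:T}, we
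obtain
\begin{equation} \label{eq:lin}
\Delta_n(\psi)-\Delta_n(\Tc\psi)-\Dtil_n((I-\Pc)\psi)\to0 .
\end{equation}
The left side is linear in $\psi$. It tends to zero along any sequence
$\psi_n\to0$ in $L^2$, by Lemma~\ref{lem:gauss}(b) and the boundedness of $\Tc$
and $\Pc$. Approximating $\psi\in L^2$ sufficiently slowly by regular functions
therefore extends \eqref{eq:lin} to all of $L^2$. Finally, sum \eqref{eq:lin}
over $\psi,\Tc\psi,\ldots,\Tc^K\psi$ and use $\Tc^{K+1}=0$.
\end{IEEEproof}

\section{A Local Limit Theorem in Growing Dimension} \label{app:llt}

Let $\zeta$ satisfy (A2) and (D), and put $\kappa_4=\Exp\zeta^4-3$. For an
integer $N$, let $R=N^{0.12}$, and let $\zeta'$ be $\zeta$ conditioned on
$|\zeta|\le R$. Note that $NR^{-9}\to0$.

\begin{lemma} \label{lem:llt}
Let $\Ec\subset\R^N$ be a subspace with orthogonal projection $\Pi$. Put
$c_e=\Pi_{ee}$, and let $\ell\in\Ec$. Suppose that
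\begin{equation} \label{eq:lltcond}
\max_e(c_e+|\ell_e|)\le1/R,\qquad\sum_e(c_e^2+\ell_e^4)\le C_* .
\end{equation}
For large $N$, the projection on $\Ec$ of a vector of $N$ independent copies of
$\zeta'$ has a continuous density. Its ratio $\varrho_\Ec$ to the standard
Gaussian density on $\Ec$ satisfies
\begin{equation} \label{eq:llt}
\log\varrho_\Ec(\ell)=\frac\kappa6S_3+\frac{\kappa_4}{24}S_4
-\frac{\kappa^2}{72}S_6+o(1),
\end{equation}
uniformly under \eqref{eq:lltcond} for fixed $C_*$. Here
\begin{gather*}
S_3=\sum_e(\ell_e^3-3c_e\ell_e),\qquad
S_4=\sum_e(\ell_e^4-6c_e\ell_e^2+3c_e^2),\\
S_6=9\|\Pi(\ell^2-c)\|^2-18\sum_{e,e'}\ell_e\ell_{e'}\Pi_{ee'}^2
+6\sum_{e,e'}\Pi_{ee'}^3,
\end{gather*}
and all powers are taken entrywise.
\end{lemma}

\begin{IEEEproof}
It suffices to consider an arbitrary sequence of pairs $(\Ec,\ell)$ satisfying
\eqref{eq:lltcond}. Coordinates with $c_e=0$ vanish on $\Ec$ and can be
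discarded.

\emph{Step 1: One-dimensional estimates.} Let $M(z)=\Exp e^{z\zeta'}$. On the
strip $|\mathrm{Re}\,z|\le1/R$, the fifth derivative of $M$ is bounded uniformly
in $N$. For $d\le4$, the $d$th moments of $\zeta'$ and $\zeta$ differ by
$O(R^{d-9})$, and $R^{d-9}|z|^d\le R^{-9}+|z|^5$. Hence, for $z$ in the strip
and in a fixed small disc around zero,
\begin{equation} \label{eq:cum}
\log M(z)=\frac{z^2}2+\frac\kappa6z^3+\frac{\kappa_4}{24}z^4+O(|z|^5+R^{-9}).
\end{equation}
Also $M(\ell_e+\mathrm it)=\Exp e^{\mathrm it\zeta}+o(1)$, uniformly in $e$ and
$t\in\R$. Since $\zeta$ has a bounded density, for each $\delta>0$ there is a
$\rho<1$ such that, for large $N$,
\begin{equation} \label{eq:tail}
\sup_{|t|>\delta}|M(\ell_e+\mathrm it)|\le\rho,\qquad
\int|M(\ell_e+\mathrm it)|^2\,dt\le C .
\end{equation}
The second bound follows from Plancherel's identity. Define
\[
f_e(t)=M(\ell_e+\mathrm it)\exp\Big(-\frac12(\ell_e+\mathrm it)^2
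-\frac\kappa6(\ell_e^3-3c_e\ell_e)\Big).
\]
Let $(t_e)\sim{\cal N}(0,\Pi)$, and write $z_e=\ell_e+\mathrm it_e$ and
$t_e=\sqrt{c_e}\,s_e$. By \eqref{eq:cum}, for $|t|\le\delta$,
\[
\log|f_e(t)|\le-\frac\kappa2\ell_e(t^2-c_e)+C_0(\ell_e^4+t^4+1/N),
\]
where $C_0$ does not depend on the small number $\delta$. For $p\in\{1,2\}$, put
$V=-\frac12p\kappa\ell_e(s_e^2-1)+pC_0\min(c_es_e^4,\delta^2s_e^2)$. Fix $\delta$
so small that $|V|\le1+s_e^2/4$ for large $N$. The inequality
$e^V\le1+V+V^2e^{|V|}$ gives $\Exp e^V\le1+C(c_e+\ell_e^2)$. Thus
\begin{equation} \label{eq:core}
\Exp\big[|f_e(t_e)|^{p/c_e};|t_e|\le\delta\big]
\le e^{C(\ell_e^4+1/N)/c_e}\big(1+C(c_e+\ell_e^2)\big).
\end{equation}
For all $t$ we have $|f_e(t)|=|M(\ell_e+\mathrm it)|e^{t^2/2+o(1)}$. In the next
expectation, the factor $e^{t^2/(2c_e)}$ cancels the Gaussian weight, so
\eqref{eq:tail} gives
\begin{equation} \label{eq:far}
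\Exp\Big[\big(|f_e(t_e)|\,|M(z_e)|^{-1/2}\big)^{1/c_e};|t_e|>\delta\Big]
\le Cc_e^{-1/2}\big(e^{o(1)}\sqrt\rho\,\big)^{1/c_e}\le Cc_e .
\end{equation}
The integrand is read as zero where $M(z_e)=0$.

\emph{Step 2: Uniform integrability.} The geometric Brascamp--Lieb inequality
\cite{Ball} states that
$\int_\Ec\prod_e g_e(v_e\cdot x)^{c_e}dx\le\prod_e(\int g_e)^{c_e}$ for
$g_e\ge0$, whenever the $v_e$ are unit vectors with
$\sum_ec_ev_ev_e^T=I_\Ec$. Take for $v_e$ the normalized columns of $\Pi$, and
include a standard Gaussian density in each $g_e$. This yields
\begin{equation} \label{eq:BL}
\Exp\prod_eg_e(t_e)\le\prod_e\big(\Exp\,g_e(t_e)^{1/c_e}\big)^{c_e}
\qquad\mbox{for all }g_e\ge0.
\end{equation}
Put
\[
Y_1=\prod_{|t_e|\le\delta}|f_e(t_e)|,\qquad
Y_2=\prod_{|t_e|>\delta}|f_e(t_e)|,\qquad
Y_3=\prod_{|t_e|>\delta}|M(z_e)|^{-1/2}.
\]
By \eqref{eq:core}--\eqref{eq:BL} and $\Pr(|t_e|>\delta)\le c_e/\delta^2$, both
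$\Exp Y_1^2$ and $\Exp[Y_1Y_2Y_3]$ are at most
\[
\exp\Big(C\sum_e(\ell_e^4+1/N+c_e^2+c_e\ell_e^2)\Big)=O(1).
\]
Fix $\lambda>1$. If $Y_3\le\lambda$, at most $2\log\lambda/\log(1/\rho)$ indices
have $|t_e|>\delta$, and each of them has $|M(z_e)|\ge\lambda^{-2}$. By the
Riemann--Lebesgue lemma for $\zeta$, these $|t_e|$ are bounded in terms of
$\lambda$ when $N$ is large. Hence $Y_2\le C(\lambda)$ on this event, and
\[
Y_1Y_2\le C(\lambda)Y_1+Y_1Y_2Y_3/\lambda .
\]
Since $\lambda$ is arbitrary, $\prod_ef_e(t_e)$ is uniformly integrable as
$N\to\infty$.

\emph{Step 3: Fourier inversion.} Multiply the law of the projection by
$e^{\ell\cdot x}$. The resulting finite measure on $\Ec$ has Fourier transform
$\prod_eM(\ell_e+\mathrm it_e)$. This function is Lebesgue integrable on $\Ec$
because $\Exp[Y_1Y_2]<\infty$. So the density is continuous, and inversion at
the point $\ell$ gives
\begin{equation} \label{eq:inv}
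\varrho_\Ec(\ell)=\Exp\prod_eM(z_e)e^{-z_e^2/2}
=e^{\kappa S_3/6}\,\Exp\prod_ef_e(t_e).
\end{equation}

\emph{Step 4: The limit.} By \eqref{eq:lltcond}, $\sum_e\Exp|z_e|^d\to0$ for
$d=5,6$. In particular $\max_e|z_e|\to0$ in $L^6$. The sum $\sum_ez_e^4$ has
mean $S_4$, and its variance tends to zero by the Gaussian Poincar\'e
inequality. So \eqref{eq:cum} gives
\[
\prod_ef_e(t_e)=\exp\Big(\frac\kappa6\,\Xi+\frac{\kappa_4}{24}S_4+o_P(1)\Big),
\]
where
\[
\Xi=\sum_ez_e^3-S_3=3\mathrm i\sum_e(\ell_e^2-c_e)t_e
-3\sum_e\ell_e(t_e^2-c_e)-\mathrm i\sum_e(t_e^3-3c_et_e).
\]
Orthogonality of Hermite polynomials gives $\Exp\Xi=0$ and $\Exp\Xi^2=-S_6$.

We use the second-order Poincar\'e inequality \cite[Thm.~2.2]{Chat}. For a
polynomial $g$ of a standard Gaussian vector, with variance $s^2>0$, it bounds
the total variation distance to the normal law with the same mean and variance
by
\[
2\sqrt5\,s^{-2}(\Exp\|\nabla g\|^4)^{1/4}(\Exp\|\nabla^2g\|_{\rm op}^4)^{1/4}.
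\]
Let $g$ be a fixed real combination of $\mathrm{Re}\,\Xi$ and
$\mathrm{Im}\,\Xi$. Then $\|\nabla g\|^2\le C\sum_e|z_e|^4$, which is bounded in
$L^2$, so $\var(g)$ is bounded. Also $\|\nabla^2g\|_{\rm op}\le C\max_e|z_e|$,
which tends to zero in $L^4$.

Pass to a subsequence on which $S_4$ and the covariance of
$(\mathrm{Re}\,\Xi,\mathrm{Im}\,\Xi)$ converge. This pair then has a centered
Gaussian limit; directions with vanishing variance are covered by Chebyshev's
inequality. The limit $\Xi_\infty$ satisfies
$\Exp e^{\kappa\Xi_\infty/6}=\exp(\kappa^2\Exp\Xi_\infty^2/72)$. By Step 2,
\[
\Exp\prod_ef_e(t_e)=\exp\big(\kappa_4S_4/24-\kappa^2S_6/72\big)+o(1).
\]
Every subsequence has a further subsequence of this kind, and $S_4$ and $S_6$
are bounded. With \eqref{eq:inv}, this proves \eqref{eq:llt}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:amp}} \label{app:lr}

Take $N=mn$. Replacing $\zeta$ by $\zeta'$ changes the law of the matrix by at
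most $N\Pr(|\zeta|>R)\to0$ in total variation. So it suffices to treat
$\zeta'$. Let $L_n$ be the likelihood ratio, on ${\cal F}_K$, of the model with
entries $\zeta'$ to the Gaussian model. Until the last subsection, all
probabilities refer to the Gaussian model.

\subsection{The Likelihood Ratio}

Let $\Ec=\Ec_K$, let $\Pi$ be its projection, and let $\ell$ be the projection
of $(\zeta_{ij})$ on $\Ec$. Write $\phi_\nu=(\phi^k_\nu)_k$,
$\gamma_\nu=(\gamma^k_\nu)_k$ and $p_{\nu\nu'}=\phi_\nu\cdot\phi_{\nu'}/m$. The
matrix $(p_{\nu\nu'})$ is a projection of rank $K$. For output nodes $i,i'$ and
input nodes $j,j'$,
\begin{equation} \label{eq:ellPi}
\ell_{ij}=\frac{\gamma_i\cdot\phi_j+\phi_i\cdot\gamma_j}{\sqrt m},\qquad
\Pi_{ij,i'j'}=\delta_{ii'}p_{jj'}+\delta_{jj'}p_{ii'}-p_{ii'}p_{jj'} .
\end{equation}
The first formula is the sum of the projections on the orthogonal spaces
$\Ec_k\ominus\Ec_{k-1}$.

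By \eqref{eq:gamma}, \eqref{eq:step} and Lemma~\ref{lem:lin}(a), the empirical
moments of $(\gamma,\phi)$ of degree at most four converge, on each side, to
those of $(B,U)$. Also $\max_\nu\|\phi_\nu\|=O_P(m^{1/4})$ and
$\max_\nu\|\gamma_\nu\|=O_P(\sqrt{\log m})$. It follows that
\[
\max c_{ij}=O_P(m^{-1/2}),\qquad
\max|\ell_{ij}|=O_P(m^{-1/4}\sqrt{\log m}),\qquad
\sum_{i,j}(c_{ij}^2+\ell_{ij}^4)=O_P(1).
\]
Since $1/R$ has order $m^{-0.24}$, condition \eqref{eq:lltcond} holds with
probability arbitrarily close to one when $C_*$ and $n$ are large.

On that event, $L_n=\varrho_\Ec(\ell)$ almost surely. Since $\Ec$ depends on the
matrix, this needs a short argument. Add independent ${\cal N}(0,\varepsilon)$
noise to the entries $\zeta'$. Let $f_\varepsilon$ be the density of the
resulting matrix, and $L_{n,\varepsilon}$ the corresponding likelihood ratio on
${\cal F}_K$. The latter is the conditional expectation of the likelihood ratio
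of the whole matrix. By the conditioning principle, it equals
$\int_{\Ec^\perp}f_\varepsilon(\ell+v)\,dv$ divided by the standard Gaussian
density of $\Ec$ at $\ell$. For every fixed $\Ec$ and $\ell$, the integral is
the value at $\ell$ of the law in Lemma~\ref{lem:llt} convolved with
${\cal N}(0,\varepsilon I_\Ec)$. That law has a continuous density, so
$L_{n,\varepsilon}\to\varrho_\Ec(\ell)$ as $\varepsilon\to0$. On the other hand,
$f_\varepsilon\to f_0$ in $L^1(\R^N)$, so
$\Exp|L_{n,\varepsilon}-L_n|\to0$. The two limits therefore agree.

It remains to evaluate $S_3$, $S_4$ and $S_6$. Put $c^\circ_{ij}=p_{ii}+p_{jj}$.
The difference $c^\circ_{ij}-c_{ij}=p_{ii}p_{jj}$ is nonnegative, has sum at
most $K^2$, and has maximum $o_P(1)$. So we may replace $c$ by $c^\circ$ in all
three sums at a cost of $o_P(1)$.

\subsection{Two Identities}

Regard $\chi$ as a formal polynomial in $(B,U)$. Let $\partial_k$ and $\nabla$
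denote derivatives in the $B$ variables with $U$ held fixed. We have
$\mu(U_kU_lB_r)=0$ unless $r<\max(k,l)$, and $\mu(H_{kl}U_r)=0$ unless
$r>\max(k,l)$. Hence $\chi$ is a linear combination of causal monomials of
degree three. In particular, it lies in $L^2$ and has mean zero on each side.

The Wick product
\[
\pi\diamond\pi'=\sum_{d\ge0}\frac{(-1)^d}{d!}\,\nabla^d\pi\cdot\nabla^d\pi'
\]
concatenates the indices of the Hermite factors and multiplies the $U$ factors.
So the Wick product of two causal monomials is causal. If both have degree at
most three, every term of the sum is integrable, and
$\mu(\pi\diamond\pi')=0$. Taking $\pi'=B_kU_l$ with $l<k$, and then applying the
same fact to $\chi\diamond\chi$, we get
\begin{equation} \label{eq:wick}
\mu(\pi B_kU_l)=\mu(U_l\partial_k\pi),\qquad
\mu(\chi^2)=\mu\Big(\|\nabla\chi\|^2-\frac12\|\nabla^2\chi\|^2
+\frac16\|\nabla^3\chi\|^2\Big).
\end{equation}
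The norms are Euclidean norms of tensors. For constant $U$, the second formula
is the variance identity of Houdr\'e and Kagan \cite{HK}.

\subsection{The Cubic and Quartic Terms}

Expanding \eqref{eq:ellPi} gives the exact identity
\begin{equation} \label{eq:cubic}
\sum_{i,j}(\ell_{ij}^3-3c^\circ_{ij}\ell_{ij})
=\sqrt m\sum_{k,l,r}\Big[\av{H_{klr}(\gamma)}\av{\phi^k\phi^l\phi^r}
+3\av{H_{kl}(\gamma)\phi^r}\av{\phi^k\phi^l\gamma^r}\Big].
\end{equation}
In each product, one factor is the average of a causal monomial $\pi$. In the
second product it is the first factor if $r\le\max(k,l)$, and the second factor
otherwise. Expand $\pi(\gamma,\phi)$ about $(\btil,\phi)$, using
\eqref{eq:gamma} and \eqref{eq:proj}:
\[
\sqrt m\av{\pi(\gamma,\phi)}=\sqrt m\av{\pi(\btil,\phi)}
-\sum_{l<k}\mu(U_l\partial_k\pi)\,\Dtil_n(B_kU_l)+o_P(1).
\]
The relation between $\phi$ and $\ubf$ in \eqref{eq:step} is triangular. Hence
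$\pi(\btil,\phi)-\pi(\btil,\ubf)$ is a combination of causal monomials in
$(\btil,\ubf)$ with coefficients $O_P(m^{-1/2})$. By Lemma~\ref{lem:lin}(b) and
\eqref{eq:wick},
\[
\sqrt m\av{\pi(\gamma,\phi)}=\Dtil_n((I-\Pc)\pi)+o_P(1).
\]
The other factor of each product in \eqref{eq:cubic} converges to the
corresponding moment in \eqref{eq:chi}. Therefore
\begin{equation} \label{eq:S3}
S_3=\Dtil_n((I-\Pc)\chi)+o_P(1).
\end{equation}

With $c^\circ$ in place of $c$, the sum $S_4$ is a linear combination of
products of an input moment and an output moment, each of degree at most four.
To find its limit, draw one input and one output sample of the scalar model
independently, and read each $B_k$ and $U_k$ from the sample of its own side.
The limit is $\beta$ times the expectation of
\[
(B\cdot U)^4-6\|U\|^2(B\cdot U)^2+3\|U\|^4
=\sum_{k_1,\ldots,k_4}H_{k_1\ldots k_4}U_{k_1}\cdots U_{k_4}.
\]
Each term is integrable. It has mean zero, as one sees by integrating first
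over the $B_k$ of largest index. Thus $S_4\to0$.

\subsection{The Term $S_6$}

Write $\Pi=\Pi'+\Pi''-\Pi'\Pi''$, where the commuting projections $\Pi'$ and
$\Pi''$ have entries $\delta_{ii'}p_{jj'}$ and $\delta_{jj'}p_{ii'}$. For
$d=2,3$,
\begin{equation} \label{eq:cross}
\sum_{e,e'}\big|\Pi_{ee'}^d-(\Pi'_{ee'})^d-(\Pi''_{ee'})^d\big|
\le CK^2\big(\max_\nu p_{\nu\nu}\big)^{d-2}.
\end{equation}
To check this, let $e=(i,j)$ and $e'=(i',j')$. The summand is at most
$d\,p_{ii}|p_{jj'}|^d$ if only the rows agree, and similarly if only the columns
agree. It equals $|p_{ii'}p_{jj'}|^d$ if neither agrees. It is at most
$Cp_{ii}p_{jj}(p_{ii}+p_{jj})^{d-2}$ if $e=e'$. Now use
$\sum_\nu p_{\nu\nu}=\sum_{\nu,\nu'}p_{\nu\nu'}^2=K$.

Since $\max p_{\nu\nu}$ and $\max|\ell_e|$ tend to zero, \eqref{eq:ellPi} and
\eqref{eq:cross} give
\begin{align*}
\sum_{e,e'}\Pi_{ee'}^3
&=\sum_{k,l,r}\av{1_k}\av{\phi^k\phi^l\phi^r}^2+o_P(1)
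\ \to\ \frac1{36}\mu(\|\nabla^3\chi\|^2),\\
\sum_{e,e'}\ell_e\ell_{e'}\Pi_{ee'}^2
&=\sum_{k,l}\Big\langle\Big(\sum_r\big[\av{\phi^k\phi^l\phi^r}\gamma^r
+\av{\phi^k\phi^l\gamma^r}\phi^r\big]\Big)^2\Big\rangle+o_P(1)
\ \to\ \frac1{36}\mu(\|\nabla^2\chi\|^2).
\end{align*}
Next, let $\vbf^r$ be the product of the matrix $(\ell_{ij}^2-c^\circ_{ij})$, or
of its transpose, with $\phi^r$. By \eqref{eq:ellPi},
\[
\vbf^r=\sum_{k,l}\Big[\av{\phi^k\phi^l\phi^r}H_{kl}(\gamma)
+2\av{\phi^k\phi^r\gamma^l}\gamma^k\phi^l
+\av{H_{kl}(\gamma)\phi^r}\phi^k\phi^l\Big].
\]
This is a quadratic polynomial in $(\gamma,\phi)$ whose coefficients converge to
those of $\frac13\partial_r\chi$. The decomposition of $\Pi$ and the first
identity in \eqref{eq:wick} give
\[
9\|\Pi(\ell^2-c^\circ)\|^2
=9\sum_r\av{(\vbf^r)^2}-9\sum_{l<r}\av{\phi^l\vbf^r}^2
\ \to\ \mu(\|\nabla\chi\|^2)-\mu((\Pc\chi)^2).
\]
Combining the three limits with the second identity in \eqref{eq:wick}, we find
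\begin{equation} \label{eq:S6}
S_6\to\mu(\chi^2)-\mu((\Pc\chi)^2)=\|(I-\Pc)\chi\|_{L^2}^2 .
\end{equation}

\subsection{Change of Measure}

Put $s=|\kappa|\,\|(I-\Pc)\chi\|_{L^2}/6$. By Lemma~\ref{lem:llt}, \eqref{eq:S3}
and \eqref{eq:S6},
\[
\log L_n=\frac\kappa6\,\Dtil_n((I-\Pc)\chi)-\frac{s^2}2+o_P(1).
\]
By Lemma~\ref{lem:lin}(c) and the classical central limit theorem, the pair
$(\Delta_n(\psi),\log L_n)$ is asymptotically normal under the Gaussian model.
Its means are $0$ and $-s^2/2$, and its variances are $\mathsf v(\psi)$ and
$s^2$. Its covariance is
\[
\frac\kappa6\,\mu\big(\psi^\sharp(I-\Pc)\chi\big)=\kappa\,\mathsf b(\psi),
\]
because $(I-\Pc)\chi$ has mean zero on each side and $\Pc\psi^\sharp=0$.

The limit of $L_n$ has expectation one. Le Cam's first and third lemmas
\cite[Lemma~6.4 and Example~6.7]{vdV} then give two conclusions. First, the
model with entries $\zeta'$ is contiguous to the Gaussian model on
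${\cal F}_K$. This transfers the statement on null sets from
Lemma~\ref{lem:gauss}(a). Second, under that model $\Delta_n(\psi)$ is
asymptotically normal, with the same variance and with mean equal to the
covariance above. This is \eqref{eq:clt}.

Finally, the total variation distance on ${\cal F}_K$ is $\Exp(1-L_n)_+$, which
tends to $2\Phi(s/2)-1$. The trajectories are ${\cal F}_K$-measurable.
Conversely, they determine $\gamma^1,\ldots,\gamma^K$ whenever the $\ubf^k$ are
linearly independent, and this has probability tending to one under both
models. This proves \eqref{eq:tv} and completes the proof of
Theorem~\ref{thm:amp}.

\section{Proof of Theorem~\ref{thm:main} under (S)} \label{app:smooth}

We compare $\zeta$ with a variable that satisfies (D), by Lindeberg
replacement. Fix constants $(C_p)_{p\ge1}$. Call a random matrix
\emph{admissible} if it is independent of the data and has independent centered
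entries with $\Exp|\sqrt m\,a_{ij}|^p\le C_p$ for all $p$. Call a random quantity
\emph{tame} if each of its moments is bounded uniformly over $n$, over indices
and over admissible matrices. An \emph{iterate} is $\xbf$, $\mathbf z$ or any
vector of Algorithm~\ref{alg:gamp}.

\subsection{Moment and Derivative Bounds}

Lata{\l}a's theorem \cite{Lat} bounds $\Exp\|\Abf\|$ by a constant times
\[
\max_i\Big(\sum_j\Exp a_{ij}^2\Big)^{1/2}
+\max_j\Big(\sum_i\Exp a_{ij}^2\Big)^{1/2}
+\Big(\sum_{i,j}\Exp a_{ij}^4\Big)^{1/4}.
\]
The Hoffmann-J{\o}rgensen inequality \cite[Thm.~6.20]{LT} bounds
$\Exp\|\Abf\|^p$ by a constant, depending on $p$, times
$(\Exp\|\Abf\|)^p+\Exp\max|a_{ij}|^p$. So the operator norm $\|\Abf\|$ is tame.
The componentwise maps are Lipschitz, so $\|\vbf\|/\sqrt m$ is tame for every
iterate $\vbf$.

Each component $v_\nu$ is also tame, by a leave-one-out argument as in
\cite{Han,DK}. Let $\Abf'$ be $\Abf$ with the row or column $\mathbf a$ of node
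$\nu$ set to zero, and let $\vbf'$ denote the resulting iterates. They are
independent of $\mathbf a$. The components $v'_\nu$ follow a scalar Lipschitz
recursion driven by $\theta_\nu$, so they are tame. Apply $\Abf-\Abf'$, or its
transpose, to an iterate $\vbf'$. The result has norm
$\|\mathbf a\||v'_\nu|$ or $|\mathbf a\cdot\vbf'|$. The first is tame. So is the
second, since Rosenthal's inequality bounds
$\Exp[|\mathbf a\cdot\vbf'|^p\,|\,\vbf']$ by a constant times
$(\|\vbf'\|/\sqrt m)^p$ for $p\ge2$. Induction over the steps of the algorithm
shows that $\|\vbf-\vbf'\|$ is tame. Hence so is $v_\nu$.

Let $\partial=\partial/\partial a_{ij}$. We claim that $\|\partial^d\vbf\|$ is
tame for $1\le d\le5$, again by induction over the steps. For a linear step,
\[
\partial^d(\Abf\vbf)=\Abf\,\partial^d\vbf+d\,(\partial^{d-1}v_j)\,\mathbf e_i,
\]
where $\mathbf e_i$ is a coordinate vector, and similarly for $\Abf^T$. For a
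componentwise step, use the chain rule, the bounds in (S), and the inequality
$\|\vbf\vbf'\|\le\|\vbf\|\|\vbf'\|$ for componentwise products.

By the chain rule and Cauchy--Schwarz, $|\partial^d\Delta_n(\psi)|$ is bounded
by a finite sum of terms
\[
C\,\av{\|\nabla_v^r\psi(\omega)\|^2}^{1/2}\,
\|\partial^{d_1}\vbf^1\|\cdots\|\partial^{d_r}\vbf^r\|,
\qquad d_1+\cdots+d_r=d,\quad d_1,\ldots,d_r\ge1,
\]
where the $\vbf^l$ are iterates. All these factors are tame. Thus, for fixed
$u\in\R$, the function $\Psi(\Abf)=\exp(\mathrm iu\Delta_n(\psi))$ has tame
derivatives $\partial^d\Psi$ for $d\le5$.

\subsection{Moment Matching}

For $0<\eta<1/4$, put $\lambda=\kappa\big(1-(1-2\eta)^{3/2}\big)/\eta$ and
\[
\zeta_\eta=\sqrt{1-2\eta}\,\zeta+\sqrt\eta\,V_1+V_2,
\]
with independent summands. Here $V_1$ is standard normal. If $\kappa\ne0$, then
$V_2$ is $\lambda$ times a centered Poisson variable of parameter
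$\eta/\lambda^2$. If $\kappa=0$, then $V_2\sim{\cal N}(0,\eta)$. In both cases
$V_2$ has variance $\eta$, and its cumulant of order $d\ge3$ is
$\eta\lambda^{d-2}$. So $\zeta_\eta$ satisfies (D) and has the same first three
moments as $\zeta$. Its moments are bounded uniformly in $\eta$, and they
converge to those of $\zeta$ as $\eta\to0$.

Let $\Abf_\eta$ be the matrix built from $\zeta_\eta$. Replace the entries of
$\Abf$ by those of $\Abf_\eta$ one at a time. At each replacement, expand $\Psi$
to fourth order in that entry about zero, with the remainder in integral form.
Every matrix that occurs is admissible, with constants independent of $\eta$.
This includes the matrices in the remainder, where one entry is multiplied by a
number in $[0,1]$. The terms of order at most three cancel in expectation, and
the remainder is bounded by Cauchy--Schwarz. Hence
\[
|\Exp\Psi(\Abf)-\Exp\Psi(\Abf_\eta)|
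\le C\,mn\Big(m^{-2}\,|\Exp\zeta^4-\Exp\zeta_\eta^4|+m^{-5/2}\Big),
\]
with $C$ independent of $n$ and $\eta$. By the case (D),
$\Exp\Psi(\Abf_\eta)\to\exp(\mathrm iu\kappa\mathsf b(\psi)-u^2\mathsf v(\psi)/2)$
for every $\eta$. Letting $n\to\infty$ and then $\eta\to0$ gives the same limit
for $\Exp\Psi(\Abf)$. This proves \eqref{eq:clt} under (S).

\end{document}
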